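# The Computational Limits of Homogeneity Pursuit in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a linear model whose coefficients take only a few distinct values is a basic problem known as homogeneity pursuit. Exhaustive search can exploit this structure with far fewer observations than covariates. We study whether a polynomial-time method can do so for the standard Gaussian design, under the learning with errors assumption. With $p$ covariates, $n\sim\delta p$ observations for some $\delta<1$, $K=p^\theta$ values and any inverse polynomial noise level $\sigma$, no efficient estimator improves on the worst-case error of the minimum-norm interpolator by even a constant factor. Efficient recovery of the groups has a threshold at $p-n=p^{1+o(1)}/K^2$ when $\theta<1/2$, although a small fraction of $p$ observations can be statistically sufficient. For every fixed $K\ge2$, efficient recovery needs at least order $p/\log p$ observations. Under a stronger form of the assumption, the efficient sample complexity for integer values is $\min\{p,\,p^2/\log(1/\sigma)\}$ up to a factor $p^{o(1)}$, so least squares and lattice basis reduction are jointly optimal.

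*Keywords:* Homogeneity pursuit; High-dimensional regression; Computational–statistical gap; Learning with errors; Minimax rates

## 1 Introduction

Shared parameters are common in large models, where many features, categories or units have the same effect on a response. When the groups are known, a regression with $p$ covariates and $K$ distinct coefficients has only $K$ parameters. This suggests that homogeneity, like sparsity, might permit efficient learning from $n\ll p$ observations even when the groups are unknown.

Many methods pursue this goal. They include convex fusion penalties (Tibshirani et al., 2005; Bondell and Reich, 2008), clipped pairwise penalties (Shen and Huang, 2010), segmentation of a sorted preliminary estimate (Ke et al., 2015), and mixed integer programming (Wang et al., 2024; Behdin et al., 2026). For Gaussian designs, the guarantees known to us take $n$ of order at least $p$, add sparsity or a known ordering, or concern the global solution of a combinatorial problem. Two known values can be recovered by linear programming from about $p/2$ observations (Mangasarian and Recht, 2011). Gamarnik and Zadik (2018) recover integer coefficients from as few as one observation by lattice basis reduction, but need noise of size $\exp\{-\Omega(p^2/n)\}$. To our knowledge, it has remained open whether every efficient method needs either nearly $p$ observations or such extremely small noise.

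Existing lower bounds, mostly developed for sparse regression, do not answer this question. The overlap gap and low-degree arguments of Gamarnik and Zadik (2022) and Bandeira et al. (2022) concern restricted classes of algorithms. Zhang et al. (2014) treat all efficient algorithms, but for a worst-case design. The closest work is Gupte et al. (2024), who derive hardness from lattice problems for ill-conditioned Gaussian designs. For essentially isotropic designs, their result applies in the regime where the coefficients are *not identifiable*. Vafa and Vaikuntanathan (2025) prove hardness of finding sign vectors near the kernel of a Gaussian matrix, a problem with no planted signal.

We answer the question for a design with independent standard Gaussian entries, in the identifiable regime, and against all efficient estimators. Our lower bounds assume the hardness of learning with errors (LWE). When $K$ is a power of $p$, we obtain the exact asymptotic minimax error of efficient estimators, and it equals that of a method that ignores homogeneity. When $K$ is fixed, we determine the efficient sample complexity up to a logarithmic factor at inverse polynomial noise. For integer values we determine it up to a factor $p^{o(1)}$ at much smaller noise as well.

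The proofs use two reductions. The first hides an LWE instance in the kernel of the design. It builds on continuous LWE (Bruna et al., 2021), the Gaussian lifting and rotation of Gupte et al. (2022), the covariance completion of Peikert (2010), and the passage to a parity-check form of LWE (Micciancio and Mol, 2011). The second replaces the design by an indistinguishable one that loses information. Such lossy matrices come from cryptography (Goldwasser et al., 2010; Alwen et al., 2013; Micciancio and Peikert, 2013; Brakerski and Döttling, 2020), as does the idea of viewing digits as separate equations (Lyubashevsky et al., 2010). Our contribution is to make these tools produce the ordinary Gaussian regression model, with no modular arithmetic, at parameters that match known algorithms.

Section 2 presents the model and two benchmark estimators. Sections 3 and 4 give the computational limits for a diverging and for an arbitrary number of groups, respectively. Section 5 discusses what remains open. The Supplementary Material contains all proofs.

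## 2 Model setting under homogeneity

### 2.1 Model assumptions

We observe $(X,y)$ from the model
$$y=X\beta+\sigma w,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ and $w\in\mathbb R^n$ have independent $N(0,1)$ entries and are independent of $\beta$. Let $\Theta_K$ be the set of vectors in $\mathbb R^p$ with at most $K$ distinct entries, where $2\le K\le p$. The *groups* of $\beta$ are its level sets.

Throughout, $n<p$ and $d:=p-n$. The noise level is known and satisfies $\exp(-p^{O(1)})\le\sigma\le1$. All limits are as $p\to\infty$, and "with high probability" means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or operator norm, $\lfloor x\rceil$ for coordinatewise rounding, and $\langle x\rangle=x-\lfloor x\rceil$. The letters $\varepsilon,\eta\in(0,1)$ and $C>0$ denote arbitrary fixed constants.

An estimator is *efficient* if it is computed by randomized circuits of size $p^{O(1)}$ from the binary digits of $(X,y)$. This includes all polynomial-time algorithms. Finite precision is discussed in Section C.

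**Definition 1 (Learning with errors).** Let $q\ge\ell$ be a power of two, and let $\chi$ be the law of $\lfloor N(0,\ell)\rceil$. Draw $B$ uniformly from $\mathbb Z_q^{M\times\ell}$, and independently draw $s\sim\chi^\ell$ and $e\sim\chi^M$. The task is to distinguish $(B,\,Bs+e\bmod q)$ from $(B,b)$ with $b$ independent and uniform. Let $\mathrm{Adv}(\ell,q,T)$ be the largest difference of acceptance probabilities achieved by a circuit of size $T$, for any $M\le T$.

**Assumption 1 (Polynomial modulus).** For every $C$, $\ \sup_{q\le\ell^C}\mathrm{Adv}(\ell,q,\ell^C)=\ell^{-\omega(1)}$.

Assumption 1 is the standard LWE assumption. It holds unless polynomial-size quantum circuits can approximate the shortest vector length of *every* lattice within a polynomial factor (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017). Some extensions use one of two common stronger forms.

**Assumption 2 (Subexponential modulus).** For every $C$ and $\varepsilon$, $\ \sup_{\log q\le\ell^{1-\varepsilon}}\mathrm{Adv}(\ell,q,\ell^C)=\ell^{-\omega(1)}$.

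**Assumption 3 (Subexponential time).** For some $c_0\in(0,1)$, $\ \sup_{\log q\le\ell^{c_0}}\mathrm{Adv}(\ell,q,\exp(\ell^{c_0}))=o(1)$.

### 2.2 Two least-squares estimators

The first benchmark is the exhaustive estimator
$$\hat\beta^{\rm ex}\in\arg\min_{u\in\Theta_K}\|y-Xu\|.$$
Its analysis uses counting arguments of the kind familiar from binary regression (Reeves et al., 2019).

**Theorem 1.** *(a) If $n\ge2K$, then for each $\beta\in\Theta_K$, with probability at least $1-2e^{-n/2}$,*
$$\|\hat\beta^{\rm ex}-\beta\|\le60\,\sigma K^{p/(n-K)}.$$
*(b) If $K=o(n)$ and $n=o(p)$, then for every estimator $\hat\beta$ there is a sequence $\beta\in\Theta_K$ for which $\|\hat\beta-\beta\|\ge\sigma K^{(1-\eta)p/n}$ with high probability.*

In the regime of part (b), the minimax error is therefore $\sigma K^{(1+o(1))p/n}$. Part (a) shows that, with computation unrestricted, inverse polynomial noise permits consistent estimation well below $n=p$.

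The second benchmark is the minimum-norm interpolator $\hat\beta^{\rm mn}=X^\dagger y$. To discuss group recovery, define
$$\mathcal G_K=\{\beta\in\Theta_K:\ \|\beta\|_\infty\le K,\ \text{distinct entries differ by at least }1\}.$$
Any estimate within $1/5$ of $\beta\in\mathcal G_K$ in the maximum norm yields the groups: sort its entries and cut at the gaps exceeding $1/2$. This is the simplest form of the segmentation in Ke et al. (2015).

**Proposition 1.** *Let $\sigma\le p^{-2}$. If $d\to\infty$, then uniformly in $\beta$,*
$$\|\hat\beta^{\rm mn}-\beta\|^2=(1+o_P(1))(1-n/p)\|\beta\|^2+O_P(1/p).$$
*If $K^2d\log p=o(p)$, then $\|\hat\beta^{\rm mn}-\beta\|_\infty=o_P(1)$ uniformly over $\mathcal G_K$.*

## 3 Computational limits with a diverging number of groups

### 3.1 The error of efficient estimators

The hard instances are Gaussian vectors rounded to the integers. The estimator may know this prior.

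**Theorem 2.** *Let $\beta=\lfloor c\rceil$ with $c\sim N(0,W^2I_p)$ and $W\le p$. Let $\sigma\ge p^{-C}$, and put $D=\min\{d,\,W^2d/p\}$. Suppose that either*

*(a) Assumption 1 holds and $D\ge p^\varepsilon$; or*

*(b) Assumption 3 holds and $D\ge(\log p)^{7/c_0}$.*

*Then every efficient estimator $\hat\beta$ satisfies*
$$\mathbb P\big\{\|\hat\beta-\beta\|^2\le(1-\eta)(1-n/p)\|\beta\|^2\big\}\to0 .$$

If $K\to\infty$ and $W=K/(5\sqrt{\log p})$, then $\|\beta\|_\infty\le2K/5+1/2$ with high probability, so $\beta\in\mathcal G_K$. Theorem 2 then matches Proposition 1, including the leading constant.

**Corollary 1.** *Let $K=\lceil p^\theta\rceil$ and $n/p\to\delta$, with $\theta,\delta\in(0,1)$. Let $\sigma=p^{-C}$ with $C>\max\{2,\theta/\delta\}$, and consider the class $\{\beta\in\Theta_K:\|\beta\|\le1\}$.*

*(a) Uniformly over the class, $\|\hat\beta^{\rm ex}-\beta\|^2=o_P(1)$ and $\|\hat\beta^{\rm mn}-\beta\|^2\le1-\delta+o_P(1)$.*

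*(b) Under Assumption 1, every efficient estimator has squared error at least $1-\delta-\eta$ with high probability, for some sequence $\beta$ in the class.*

*Under Assumption 3, both parts also hold with $K=\lceil(\log p)^{1+4/c_0}\rceil$.*

Thus the minimax squared error tends to $0$, while its efficient counterpart tends to $1-\delta$. The lower bound covers convex fusion penalties and every polynomial-time implementation of a nonconvex one.

**Remark 1.** Nonlinear prediction rules do not help. For a fresh $x\sim N(0,I_p)$, projection onto linear functions gives $\mathbb E_x\{f(x)-x^T\beta\}^2\ge\|\mathbb E_x\{xf(x)\}-\beta\|^2$. If $f$ is efficiently learned and evaluated and is bounded by $p^{O(1)}$, Monte Carlo approximates $\mathbb E_x\{xf(x)\}$ efficiently. Hence Theorem 2 also bounds the excess prediction risk of $f$.

### 3.2 The threshold for group recovery

**Corollary 2.** *Let $K=\lceil p^\theta\rceil$ with $\theta\in(0,1/2)$, let $\sigma=p^{-C}$ with $C\ge2$, and let $n\ge2K$.*

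*(a) If $n\ge(\theta/C+\varepsilon)p$, sorting $\hat\beta^{\rm ex}$ recovers the groups of each $\beta\in\mathcal G_K$ with high probability.*

*(b) If $n\ge p-p^{1-2\theta-\varepsilon}$, so does sorting $\hat\beta^{\rm mn}$.*

*(c) If $n\le p-p^{1-2\theta+\varepsilon}$ and Assumption 1 holds, every efficient procedure fails with high probability for some sequence $\beta\in\mathcal G_K$.*

For example, take $K\approx p^{0.1}$ and $\sigma=p^{-10}$. Exhaustive search succeeds with $0.011p$ observations, while efficient recovery needs $p-p^{0.8+o(1)}$. Sorting the least-squares coefficients attains this threshold, including the exponent of its second-order term.

## 4 Computational limits with any number of groups

Theorem 2 needs $K$ to diverge. The next result applies to general integer priors, including those with two values, and it allows far smaller noise.

**Theorem 3.** *Let $\beta$ be drawn from an efficiently samplable distribution on $\{u\in\mathbb Z^p:\|u\|\le R\}$, where $1\le R\le p^2$. Let $\rho\ge0$ and $H\ge p^\varepsilon$ satisfy*
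$$\sup_{u\in\mathbb R^p}\mathbb P(\|\beta-u\|\le\rho)\le e^{-H}\qquad\text{and}\qquad n\log(R\log p)\le(1-\eta)H.\tag{2}$$
*Suppose that either*

*(a) Assumption 1 holds and $\sigma\ge p^{-C}$; or*

*(b) Assumption 2 holds and $n\log(1/\sigma)\le H^{2-\varepsilon}$.*

*Then $\mathbb P(\|\hat\beta-\beta\|\le\rho)\to0$ for every efficient estimator $\hat\beta$.*

Each observation can carry about $\log(R/\sigma)$ nats of information. Theorem 3 says that an efficient estimator can use only about $\log R$ of them, as though the noise were comparable to the spacing between values.

**Corollary 3.** *Let $\beta$ be uniform on $\{1,\dots,K\}^p$. Suppose that Assumption 1 holds and $\sigma\ge p^{-C}$, or that Assumption 2 holds and $n\log(1/\sigma)\le p^{2-\varepsilon}$. Let $\hat\beta$ be efficient.*

*(a) If $n\le(1-\eta)\,2p\log K/\log(K^2p)$, then $\mathbb P(\hat\beta=\beta)\to0$.*

*(b) If $n=o(p/\log p)$, then $\|\hat\beta-\beta\|^2\ge(1-\eta)p(K^2-1)/12$ with high probability.*

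The quantity $p(K^2-1)/12$ is the error of the prior mean, so in part (b) the data are asymptotically useless to efficient estimators. For fixed $K$, part (a) also rules out group recovery, since randomly labeling the recovered groups gives $\beta$ with probability at least $1/K!$.

The exponent $2$ in the noise condition cannot be increased. The following is a version of the result of Gamarnik and Zadik (2018), for which we include a short proof.

**Proposition 2.** *If $n\log_2(1/\sigma)\ge3p^2$, an efficient estimator recovers each $\beta\in\{1,\dots,K\}^p$ with high probability.*

These results give the whole trade-off between sample size and noise. Fix $K$ and let $\sigma=\exp(-p^\kappa)$ with $\kappa\in(0,2)$. By Theorem 1, exhaustive search recovers $\beta\in\{1,\dots,K\}^p$ from $p^{\max\{0,1-\kappa\}+o(1)}$ observations. Under Assumption 2, Corollary 3 and Propositions 1–2 show that the sample complexity of efficient recovery is
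$$p^{\min\{1,\;2-\kappa\}+o(1)}.$$

**Example 1 (Sparse binary regression).** Let $\beta$ be uniform on the binary vectors with $k=\lceil p^\theta\rceil$ ones, where $\theta\in(0,1)$, and let $\sigma=p^{-C}$. Apply Theorem 3 with $\rho=0$, $R=\sqrt k$ and $H=\log\binom pk$. Under Assumption 1, efficient recovery fails for $n\le(1-\eta)\,2(1-\theta)k/\theta$.

On the event $\|w\|\le2\sqrt n$, least squares over these vectors can fail only if some other such vector $u$ has $\|X(u-\beta)\|\le4\sigma\sqrt n$. This has probability at most $\binom pk(4\sqrt e\,\sigma)^n$, so $n\ge(1+\eta)(1-\theta)k/C$ suffices statistically. For large $C$ this is a computational gap for isotropic sparse regression inside the identifiable regime.

## 5 Discussions

Under standard lattice assumptions, homogeneity alone gives efficient learners little advantage in Gaussian regression. With polynomially many groups it gives none to first order. With a bounded number of groups it saves at most a logarithmic factor in sample size, unless the noise is nearly exponentially small.

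Two gaps remain. For fixed $K$ and inverse polynomial noise, the efficient sample complexity lies between orders $p/\log p$ and $p$, and we have not determined its exact order. Also, Proposition 2 uses integer values. Our lower bounds apply to unknown real values as well, but we do not claim a matching algorithm for that case at exponentially small noise.

---

# Supplementary Material

Below, $p$ is sufficiently large, $\lambda=\sqrt{\log p}$, and elements of $\mathbb Z_q$ are represented in $\{0,\dots,q-1\}$. We use the following standard facts.

- A standard Gaussian vector in $\mathbb R^n$ has norm at most $2\sqrt n$ with probability at least $1-e^{-n/2}$.
- A standard Gaussian matrix with at most $p$ rows and columns has norm at most $3\sqrt p$ with high probability.
- $\mathbb P\{\chi_d^2\le(1-x)d\}\le e^{-x^2d/4}$ for $x\in(0,1)$.
- The total variation distance between $N(u,\sigma^2I)$ and $N(u',\sigma^2I)$ is at most $\|u-u'\|/\sigma$.
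- A ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi er^2)^{n/2}$.

## A Proofs of Theorems 1–3, Propositions 1–2 and Corollaries 1–3

### A.1 Proof of Theorem 1

We need one published bound.

**Lemma 1** (Halko et al., 2011, Proposition A.3)**.** *If $G$ is an $N\times j$ standard Gaussian matrix with $N\ge j\ge2$, its smallest singular value satisfies*
$$\mathbb P\{s_{\min}(G)\le x\}\le\Big(\frac{e\,x\sqrt N}{N-j+1}\Big)^{N-j+1},\qquad x>0.$$

*Part (a).* The set $\Theta_K$ is a union of at most $K^p$ subspaces of dimension at most $K$. Hence $\Theta_K-\beta$ lies in a union of at most $K^p$ fixed subspaces of dimension $K+1$. Apply Lemma 1 to each of them with
$$x=\frac{n-K}{e^2\sqrt n}\,K^{-p/(n-K)}.$$
With probability at least $1-e^{-(n-K)}$, we obtain $\|X(u-\beta)\|\ge x\|u-\beta\|$ for all $u\in\Theta_K$.

The definition of $\hat\beta^{\rm ex}$ gives $\|X(\hat\beta^{\rm ex}-\beta)\|\le2\sigma\|w\|$, which is at most $4\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. Since $n/(n-K)\le2$ and $8e^2<60$, the claim follows.

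*Part (b).* It suffices to prove the claim with $2\eta$ in place of $\eta$. Put $R=\sigma K^{(1-\eta)p/n}$ and $a=R/(K\sqrt p)$, and draw $\beta/a$ uniformly from $\{1,\dots,K\}^p$. Then $\|\beta\|\le R$. Choose $\gamma\in(0,1)$, depending only on $\eta$, with $\gamma\log(eK/\gamma)\le(\eta/2)\log K$ for all $K\ge2$. Set $\rho=a\sqrt{\gamma p}/2$.

If $\|\beta-u\|\le\rho$, then $\beta/a$ differs from $\lfloor u/a\rceil$ in at most $\gamma p$ coordinates. Every ball of radius $\rho$ therefore has prior mass at most
$$(eK/\gamma)^{\gamma p}K^{-p}\le K^{-(1-\eta/2)p}.$$

Given $\beta$, we have $y\sim N(0,(\|\beta\|^2+\sigma^2)I_n)$. As $\sigma\le R$, it follows that $\|y\|^2\le8nR^2$ with probability at least $1-e^{-n/2}$. Given $(X,\beta)$, the density of $y$ is at most $(2\pi\sigma^2)^{-n/2}$. Summing over $\beta$ for each fixed $(X,y)$ and then integrating over the ball $\|y\|^2\le8nR^2$ gives
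$$\mathbb P(\|\hat\beta-\beta\|\le\rho)\le e^{-n/2}+K^{-(1-\eta/2)p}\Big(\frac{8eR^2}{\sigma^2}\Big)^{n/2}=e^{-n/2}+(8e)^{n/2}K^{-\eta p/2}\to0.$$
Finally, $\rho=R\sqrt\gamma/(2K)\ge\sigma K^{(1-2\eta)p/n}$ because $p/n\to\infty$. Averaging over the prior yields the required sequence $\beta$. ∎

### A.2 Proof of Theorem 2

Both reductions convert uniform variables into Gaussian ones while preserving fractional parts, as in Gupte et al. (2022). For $u\in[0,1)$, define $\mathrm{Lift}(u)=(u+J)/\lambda$, where the random integer $J$ has
$$\mathbb P(J=j)\propto\exp\{-(u+j)^2/(2\lambda^2)\}.$$
For a matrix, the lift is applied independently to each entry.

**Lemma 2.** *We always have $\lambda\,\mathrm{Lift}(U)\equiv U\pmod 1$. If $U$ has at most $p^2$ entries, independent and uniform on $[0,1)$, then $\mathrm{Lift}(U)$ is within total variation distance $p^{-8}$ of a standard Gaussian matrix.*

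Suppose that the probability in Theorem 2 is at least $\alpha>0$ along a subsequence. Set
$$\ell=\lfloor D^{1/3}\rfloor,\qquad \tau^2=4\lambda^2\ell^2/d,$$
and let $q$ be the smallest power of two with $q\ge p^3/\sigma$. In both cases of the theorem, $\ell<d$ and $\ell/\log p\to\infty$. Consequently,
$$\frac{\tau^2p}{W^2}\le\frac{4\ell^2\log p}{D}\to0,\qquad\frac{p}{W^2d}\le\frac1D\to0,\qquad W\to\infty.\tag{A.1}$$
We construct an LWE distinguisher with input $(B,b)\in\mathbb Z_q^{p\times\ell}\times\mathbb Z_q^p$.

*Step 1: the distinguisher.* For each $h\in\{0,\dots,2\ell^2\}$, which is a guess for $\|s\|^2$, run the following trial with fresh randomness. Accept if any trial accepts.

1. Draw $V\in[0,1)^{p\times\ell}$ and $v\in[0,1)^p$ uniformly, and set $G=\mathrm{Lift}((B+V)/q)$.

2. Draw a standard Gaussian matrix $G'\in\mathbb R^{p\times(d-\ell)}$, a Haar orthogonal matrix $O\in\mathbb R^{d\times d}$, and $r\ge0$ with $r^2\sim\tau^2\chi_d^2$. Let $t'\in\mathbb R^{d-\ell}$ have first coordinate $\sqrt{(r^2-\lambda^2h)_+}$ and all others zero. Set
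$$F=[G\ \ G']\,O^T,\qquad z=(b+v)/q+G't'.$$
The trial rejects if $\|F\|>3\sqrt p$.

3. Draw $g\sim N(0,\,W^2I_p-\tau^2FF^T)$. This covariance is positive definite by (A.1).

4. Let the rows of $Q\in\mathbb R^{n\times p}$ be a uniformly random orthonormal basis of $\mathrm{col}(F)^\perp$; almost surely $F$ has rank $d$. Set $X=(X_0X_0^T)^{1/2}Q$, where $X_0\in\mathbb R^{n\times p}$ is standard Gaussian. Thus $XF=0$.

5. Draw $w\sim N(0,I_n)$ and set
$$y=X\{g-\langle z+g\rangle\}+\sigma w.$$
The trial accepts if $\|\hat\beta(X,y)-g\|^2\le(1-\eta/2)W^2d$.

*Step 2: uniform input.* Fix a trial and condition on an $F$ with $\|F\|\le3\sqrt p$. Let $\Pi$ be the projection onto $\mathrm{col}(F)$.

The vector $(b+v)/q$ is uniform on $[0,1)^p$ and independent of the other variables in the trial. Hence $\langle z+g\rangle$ is uniform and independent of $(g,X,w)$. The covariance of $g$ commutes with $\Pi$, so $\Pi g$ and $(I-\Pi)g$ are independent. Since $Xg=X(I-\Pi)g$, we conclude that $\Pi g$ is independent of $(X,y)$.

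The covariance of $\Pi g$ is at least $(W^2-9\tau^2p)\Pi$. We can thus write $\Pi g$ as an isotropic Gaussian vector on $\mathrm{col}(F)$ with variance $W^2-9\tau^2p$, plus an independent vector. Among balls of a given radius, the centered one has the largest isotropic Gaussian mass. As $\|\hat\beta-g\|\ge\|\Pi\hat\beta-\Pi g\|$, the trial accepts with probability at most
$$\mathbb P\{(W^2-9\tau^2p)\chi_d^2\le(1-\eta/2)W^2d\}\le e^{-\eta^2d/64}.$$
There are at most $3d^2$ trials, so the distinguisher accepts with probability $o(1)$.

*Step 3: an LWE input produces model (1).* Let $b\equiv Bs+e\pmod q$. With high probability, $\|s\|^2\le2\ell^2$ and $\|e\|_\infty\le p$. Consider the trial with $h=\|s\|^2$, and define
$$t=O\begin{pmatrix}\lambda s\\t'\end{pmatrix},\qquad c=Ft+g,\qquad\beta=\lfloor c\rceil,\qquad\Delta=\frac{e+v-Vs}{q}.$$
Since $s$ is integral, $\|s\|_1\le\|s\|^2\le2p$, and so $\|\Delta\|_\infty\le4p/q$. Integrality of $s$ and Lemma 2 also give $\lambda Gs\equiv(B+V)s/q\pmod1$. Therefore
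$$z+g\equiv c+\Delta\pmod1.\tag{A.2}$$

We next identify the law of $(X,c)$, up to total variation distance $o(1)$. By Lemma 2, we may take $G$ to be standard Gaussian and independent of $s$. Then $F$ is standard Gaussian conditionally on $(s,r,O)$, and is thus independent of $t$.

With high probability $r^2\ge\tau^2d/2=2\lambda^2\ell^2$, in which case $\|t\|=r$. The direction of $t$ is uniform and independent of $r$. Hence we may take $t\sim N(0,\tau^2I_d)$, independent of $F$.

The trial passes the norm check with high probability. Given any $F$ that passes it,
$$c\sim N\big(0,\ \tau^2FF^T+W^2I_p-\tau^2FF^T\big)=N(0,W^2I_p).$$
So $c$ is independent of $F$, and hence of $X$. Moreover, $\mathrm{col}(F)$ is a uniformly random subspace, so $Q$ is a uniformly random orthonormal frame. By the polar decomposition of a Gaussian matrix, $X$ is standard Gaussian.

The density of $c_i$ modulo one is at most $2$. The probability that some $c_i$ is within $4p/q$ of $\mathbb Z+1/2$ is therefore at most $16p^2/q+o(1)=o(1)$. Outside this event, (A.2) gives $\langle z+g\rangle=c-\beta+\Delta$. Using $X(g-c)=-XFt=0$, we obtain
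$$y=X\beta-X\Delta+\sigma w.$$
With high probability $\|X\Delta\|\le12p^2/q\le12\sigma/p$. Since $w$ is independent of $(X,\beta,\Delta)$, dropping $X\Delta$ changes the law of $(X,\beta,y)$ by $o(1)$. This triple is thus within total variation distance $o(1)$ of the one in Theorem 2.

*Step 4: an LWE input is accepted.* Since $W\to\infty$, we have $\|\beta\|^2=(1+o_P(1))W^2p$. By Step 3, with probability at least $\alpha-o(1)$,
$$\|\hat\beta-\beta\|^2\le(1-3\eta/4)W^2d.$$
By (A.1), with high probability,
$$\|\beta-g\|\le\|F\|\,\|t\|+\sqrt p/2\le6\tau\sqrt{pd}+\sqrt p/2=o(W\sqrt d).$$
The triangle inequality shows that the trial accepts with probability at least $\alpha-o(1)$.

The distinguisher therefore has advantage at least $\alpha-o(1)$. Its size and the modulus $q$ are both $p^{O(1)}$. In case (a) this is $\ell^{O(1)}$, contradicting Assumption 1. In case (b) it is at most $\exp(\ell^{c_0})$, because $\ell^{c_0}\ge(\log p)^2$. This contradicts Assumption 3. ∎

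### A.3 Proof of Theorem 3

Suppose that an efficient estimator succeeds with probability at least $\alpha>0$ along a subsequence. The prior has at most $(2R+1)^p$ atoms, so $H=O(p\log p)$. Set $\ell=\lfloor H^{1-\varepsilon/4}\rfloor$, and note that $\ell\le p\le\ell^{O(1)}$.

We choose a modulus $q$ and a number of digits $m$ such that
$$q^m\ge p^3R/\sigma\qquad\text{and}\qquad\{\ell+4n(m-1)\}\log(p^2R)=o(H).\tag{A.3}$$

In case (a), take $m=1$ and the smallest admissible power of two $q$. Then $q=\ell^{O(1)}$.

In case (b), take $\log_2q=\lfloor H^{1-\varepsilon/2}\rfloor\le\ell^{1-\varepsilon/4}$ and the smallest admissible $m$. Condition (2) implies $n\le H$, so
$$n(m-1)\le\frac{n\log(p^3R/\sigma)}{\log q}=O\big(H^{\varepsilon/2}\log p+H^{1-\varepsilon/2}\big).$$
As $H\ge p^\varepsilon$, (A.3) holds in both cases.

*Step 1: an indistinguishable pair of matrices.* Let $B\in\mathbb Z_q^{nm\times\ell}$ be uniform. Let $S\in\mathbb Z^{\ell\times p}$ and $E\in\mathbb Z^{nm\times p}$ have independent entries from $\chi$. We claim that no circuit of size $p^{O(1)}$ distinguishes
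$$A=BS+E\bmod q\tag{A.4}$$
from a uniform matrix with advantage bounded away from zero.

Indeed, replace the $p$ columns by uniform columns one at a time. Some consecutive pair of these distributions would be distinguished with advantage $\Omega(1/p)$. Given an LWE input $(B,b)$, we can put $b$ in the column where that pair differs and simulate the other columns from $B$. This contradicts Assumption 1 in case (a) and Assumption 2 in case (b).

*Step 2: the distinguisher.* Split $A$ into blocks $A_1,\dots,A_m$ of $n$ rows each, and split $B$ and $E$ in the same way. Draw $V$ uniformly from $[0,1)^{n\times p}$, and set
$$U=\sum_{i=1}^mq^{-i}A_i+q^{-m}V,\qquad X=\mathrm{Lift}(U).$$
Independently draw $\beta$ from the prior and $w\sim N(0,I_n)$, and set $y=X\beta+\sigma w$. Accept if
$$\|X\beta\|^2\le\lambda nR^2\qquad\text{and}\qquad\|\hat\beta(X,y)-\beta\|\le\rho.\tag{A.5}$$

If $A$ is uniform, then so is $U$. By Lemma 2 and Markov's inequality, the acceptance probability is at least $\alpha-1/\lambda-p^{-8}=\alpha-o(1)$.

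*Step 3: under (A.4), the signal has few possible values.* With high probability, all entries of $S$ and $E$ are at most $p$ in absolute value. Condition on such $S$ and $E$, and on $B$, $V$ and $X$. This leaves the law of $(\beta,w)$ unchanged. Define
$$Z=\lambda X-q^{-m}(E_m+V).$$
By (A.3),
$$\|(\lambda X-Z)\beta\|\le2p^2Rq^{-m}\le2\sigma/p.$$
We may therefore replace $y$ by $Z\beta/\lambda+\sigma w$, at a cost of $o(1)$ in acceptance probability. The first condition in (A.5) also implies $\|Z\beta\|\le2\lambda^{3/2}R\sqrt n$.

Let $\mathcal Z$ be the set of vectors $Zu$ that satisfy this last bound, as $u$ ranges over integer vectors of norm at most $R$. For each such $u$, Lemma 2 gives
$$Zu\equiv\sum_{i<m}q^{-i}A_iu+q^{-m}(A_m-E_m)u\pmod1.\tag{A.6}$$
If $m=1$, the right side equals $B_1Su/q$ modulo one, so it is determined by $Su$. If $m\ge2$, we use the identity
$$A_iu=q\lfloor A_iu/q\rfloor+\{(B_iSu+E_iu)\bmod q\}.$$
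It shows that (A.6) is determined by $Su$ together with the $2nm\le4n(m-1)$ coordinates of the vectors $E_iu$ and $\lfloor A_iu/q\rfloor$.

Each of these integers, including the coordinates of $Su$, has absolute value at most $p\|u\|_1+1\le p^{3/2}R+1$. Each thus takes at most $p^2R$ values. In both cases, $\mathcal Z$ meets at most $(p^2R)^{\ell+4n(m-1)}$ cosets of $\mathbb Z^n$.

Within one coset, the unit cubes centered at the points of $\mathcal Z$ have disjoint interiors and lie in the ball of radius $3\lambda^{3/2}R\sqrt n$. There are at most $(3\sqrt{2\pi e}\,\lambda^{3/2}R)^n\le(R\log p)^n$ such points. By (2) and (A.3),
$$\log|\mathcal Z|\le n\log(R\log p)+o(H)\le(1-\eta/2)H.$$

*Step 4: conclusion.* For each fixed $\zeta\in\mathcal Z$, the estimate $\hat\beta(X,\zeta/\lambda+\sigma w)$ is independent of $\beta$. By (2), it is within $\rho$ of $\beta$ with probability at most $e^{-H}$. A union bound shows that the acceptance probability under (A.4) is at most
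$$|\mathcal Z|e^{-H}+o(1)=o(1).$$
Together with Step 2, this contradicts Step 1. ∎

### A.4 Proof of Proposition 1

Let $\Pi$ be the projection onto $\ker X$. We have the orthogonal decomposition
$$\hat\beta^{\rm mn}-\beta=-\Pi\beta+\sigma X^\dagger w.$$
With high probability $s_{\min}(X)\ge1/p$, by Lemma 1 if $n\ge2$ and directly if $n=1$. Hence $\sigma\|X^\dagger w\|\le2p^{-1/2}$ with high probability.

For $\beta\ne0$, rotational invariance gives
$$\Pi\beta=\xi\beta+\sqrt{\xi(1-\xi)}\,\|\beta\|\,u,$$
where $\xi=\|\Pi\beta\|^2/\|\beta\|^2\sim\mathrm{Beta}(d/2,n/2)$ and $u$ is uniform on the unit sphere of $\beta^\perp$. If $d\to\infty$, then $\xi=(1+o_P(1))d/p$, which proves the first claim.

With high probability $\|u\|_\infty\le3\sqrt{(\log p)/p}$. For $\beta\in\mathcal G_K$, this gives $\|\Pi\beta\|_\infty\le4K\sqrt{\xi\log p}$. Since $\mathbb E\xi=d/p$, Markov's inequality proves the second claim. ∎

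### A.5 Proof of Proposition 2

Given a basis of an integer lattice of rank $p$ and a target point, the algorithm of Babai (1986) finds in polynomial time a lattice point whose distance to the target is at most $2^{p/2}$ times the minimum.

Put $\tilde X=\lfloor X/\sigma\rceil$ and $\tilde y=\lfloor y/\sigma\rceil$, so that $\|\tilde X-X/\sigma\|\le p$. Apply the algorithm to the lattice $\{(u,\tilde Xu):u\in\mathbb Z^p\}$ with target $(0,\tilde y)$, and call the output $(\hat\beta,\tilde X\hat\beta)$.

With high probability, $(\beta,\tilde X\beta)$ is within $p^3$ of the target. Then $u=\hat\beta-\beta$ satisfies $\|(u,\tilde Xu)\|\le(2^{p/2}+1)p^3$, and hence
$$\|u\|\le2^p\qquad\text{and}\qquad\|Xu\|\le\sigma2^p.$$
At most $2^{p^2+2p}$ integer vectors satisfy the first bound. Each nonzero one satisfies the second with probability at most $(\sigma2^p)^n\le2^{-2p^2}$. Thus $u=0$ with high probability. ∎

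### A.6 Proofs of Corollaries 1–3

*Corollary 1.* Part (a) follows from Theorem 1(a) and Proposition 1. For part (b), take the prior of Theorem 2 with $W=K/(5\sqrt{\log p})$. Then $D\asymp\min\{p,K^2/\log p\}$, which meets the requirement of Theorem 2 for either choice of $K$.

Let $L=(1+\eta')W\sqrt p$ for a small fixed $\eta'>0$. With high probability $\beta/L$ lies in the class, and $\|\beta/L\|^2\to(1+\eta')^{-2}$ in probability. Estimating $\beta/L$ at noise level $\sigma$ is equivalent to estimating $\beta$ at noise level $\sigma L\in[p^{-C},1]$. Theorem 2 therefore gives squared error at least
$$(1-\eta')(1+\eta')^{-2}(1-\delta)-o(1)$$
with high probability. Take $\eta'$ small and average over the prior.

*Corollary 2.* In part (a), the bound of Theorem 1(a) tends to zero. Part (b) follows from Proposition 1. For part (c), use the prior with $W=K/(5\sqrt{\log p})$, for which $D\ge p^\varepsilon/(25\log p)$.

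By Lemma 1 and $n\ge2K$, least squares restricted to the true groups has error $O_P(\sigma)$. An efficient procedure that recovered the groups with probability not tending to zero would thus contradict Theorem 2. Averaging over the prior gives the required sequence.

*Corollary 3.* Apply Theorem 3 with $R=K\sqrt p$, for which $\log(R\log p)=(1/2+o(1))\log(K^2p)$. For part (a), take $\rho=0$ and $H=p\log K$.

For part (b), take $\rho^2=(1-\eta)p(K^2-1)/12$. In (2), it suffices to consider $u\in[1,K]^p$, since projection onto this cube decreases the distance to $\beta$. Then $\|\beta-u\|^2$ is a sum of $p$ independent variables in $[0,(K-1)^2]$, each with mean at least $(K^2-1)/12$. Hoeffding's inequality allows $H=\eta^2p/72$.

In both parts, the hypotheses of Theorem 3 hold after decreasing its constants $\varepsilon$ and $\eta$. ∎

## B Proof of Lemma 2

The congruence is immediate from the definition. For $x\sim N(0,1)$, Poisson summation shows that $\lambda x\bmod1$ has density
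$$f(u)=1+2\sum_{j\ge1}e^{-2\pi^2\lambda^2j^2}\cos(2\pi ju).$$
Since $\lambda^2=\log p$, we have $\sup_u|f(u)-1|\le p^{-10}$.

The map $\mathrm{Lift}(u)$ samples from the conditional law of $x$ given $\lambda x\bmod1=u$. It thus sends the density $f$ exactly to $N(0,1)$, and it sends the uniform density to a law within total variation distance $p^{-10}$ of $N(0,1)$. Summing over the entries completes the proof. ∎

## C Additional technical details

The reductions were described with real arithmetic, and we now explain why circuits can carry them out. An efficient estimator reads at most $P=p^{O(1)}$ digits of each input. In both reductions, and under both input distributions, each coordinate of $(X,y)$ has a density bounded by $\exp(p^{O(1)})$. For a sufficiently large polynomial $P'$, perturbing the coordinates by $2^{-P'}$ therefore changes the digits that are read with exponentially small probability.

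The reductions use only uniform and Gaussian sampling, the lift, matrix products, orthonormalization, matrix square roots, rounding and comparisons. Outside an event of exponentially small probability, polynomial-size circuits perform these operations to accuracy $2^{-P'}$. All acceptance probabilities above thus change by $o(1)$, which leaves the conclusions unchanged.
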